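# A Short Proof of the Offline Regret Bound for Linear Partially Observable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Guo et al. (2022) that pessimistic planning learns an $\epsilon$-optimal policy in an undercomplete linear partially observable Markov decision process (POMDP) from $\widetilde O(1/\epsilon^2)$ offline episodes. We give a norm in which each observable operator is nonexpansive. In this norm the errors of successive steps add, so the theorem follows from a one-step recursion, without value functions or estimates on products of operators. The algorithm and its confidence radius are unchanged, and the regret bound is halved. We state the hypotheses in the form that the original argument needs, and show by two examples that the theorem fails under their weaker, literal readings.

## 1. Introduction

Offline reinforcement learning (RL) seeks a good policy when only logged episodes are available. In a Markov decision process (MDP), the analysis of a learned model rests on an elementary fact. Markov kernels do not increase $L^1$ distance, so errors made at different steps add up. In a POMDP, the data constrain the model through its observable operators. These are signed, their norm may be some $\gamma>1$, and the same argument loses a factor $\gamma^H$ over $H$ steps.

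Existing proofs avoid this loss by controlling many steps at once. Guo et al. (2022) construct a Bellman operator on histories, derive an integral representation of its iterates, and decompose the regret along the resulting value functions. Other analyses expand a difference of operator products and prove a separate stability bound for the products. This raises the following question.

*Can the offline guarantee for POMDPs be proved one step at a time, as for MDPs?*

We show that it can. We measure an error $f$ by the larger of $\|f\|_1$ and $\|\mathbb Uf\|_1$, where $\mathbb U$ is the candidate model's decoder from observations to states. An observable operator decodes, takes a Markov step, and emits. The next decoder undoes the emission, so the operator is nonexpansive. This observation replaces Lemmas 4.1, 4.2, 4.3 and 5.3 of Guo et al. (2022). What remains is a change of measure and one use of Bernstein's inequality, the only external result we need.

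We recall the model in §2 and the algorithm in §3. The norm and the theorem appear in §4, and §5 derives the theorem from four short lemmas, which are proved in §A–§C. The examples in §D.2 concern only the reading of the hypotheses.

### 1.1. Related Work

**POMDPs.** Observable operators go back to Jaeger (2000). Measuring their error in latent coordinates is an idea from the analysis of hidden Markov models by Hsu et al. (2012). The cancellation of an emission against the next decoder underlies the product bounds of Jin et al. (2020) and Liu et al. (2022, Lemmas 31–32), which Chen et al. (2022) abstract as B-stability. It also underlies the Bellman operators of Cai et al. (2022) and Guo et al. (2022). Our contribution is to build this cancellation into the norm, so that neither construction is needed. Lemma 5.2 is an operator form of the change of measure in Jin et al. (2020, Lemma 9) and Guo et al. (2022, §C.4).

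**Offline RL.** Our recursion follows the simulation argument for MDPs (Kearns & Singh, 2002), and our use of pessimism is standard (Uehara & Sun, 2021). Other offline guarantees under partial observability treat confounded data (Lu et al., 2022), coverage of whole trajectories (Huang et al., 2023), or policy evaluation by maximum likelihood (Zhang & Jiang, 2025). They concern different algorithms and assumptions.

### 1.2. Notation

Let $[n]=\{1,\dots,n\}$. Distributions are identified with their densities with respect to fixed $\sigma$-finite measures. A bounded operator between $L^1$ spaces may be applied to one coordinate of a function of several variables, with the others held fixed. By Fubini's theorem it keeps its norm bound. Operators applied to different coordinates commute, since they do so on product functions, whose span is dense. Unless stated otherwise, an operator acts on the last coordinate.

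## 2. Preliminary

An episode starts at a hidden state $s_1\sim\mu_1$. At step $h\in[H]$, the agent sees $o_h\sim\mathcal E_h(\cdot\,|\,s_h)$ and draws an action $a_h\sim\pi_h(\cdot\,|\,\tau_h)$ from a finite set $\mathcal A$. Here $\tau_h=(o_1,a_1,\dots,o_h)\in\Gamma_h$ is the history. The state then moves to $s_{h+1}\sim\mathcal T_h(\cdot\,|\,s_h,a_h)$. The episode ends with the observation $o_{H+1}$. The state space $\mathcal S$ and observation space $\mathcal O$ may be infinite.

Each $\theta\in\Theta$ specifies a POMDP with kernels $(\mathcal T^\theta,\mathcal E^\theta)$, and $\theta^*\in\Theta$ is the true one. For known rewards $r_h(o,a)\in[0,1]$, put
$$
\mathcal J(\theta,\pi)=\mathbb E_{\theta,\pi}\sum_{h\in[H]}r_h(o_h,a_h),\qquad
\mathrm{Regret}(\pi)=\mathcal J(\theta^*,\pi^*)-\mathcal J(\theta^*,\pi),
$$
where $\pi^*$ is optimal in the policy class $\Pi$. We write $\mu_h^\pi$ for the law of $s_h$ under $(\theta^*,\pi)$. The data are $N$ independent episodes of a behavior policy $\bar\pi$, together with the probabilities $\rho_h=\bar\pi_h(a_h\,|\,\tau_h)$.

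### 2.1. Linear POMDP

**Assumption 2.1 (Linearity).** There are known finite-dimensional features $\phi,\psi,\varphi$, where the entries of $\psi$ and $\varphi$ are probability densities, such that
$$
\mathcal T_h^\theta(s'\,|\,s,a)=\phi(s,a)^\top M_h^\theta\psi(s'),\qquad
\mathcal E_h^\theta(o\,|\,s)=\varphi(o)^\top\eta_h^\theta(s).
$$

The emission operator is $(\mathbb O_h^\theta f)(o)=\int\mathcal E_h^\theta(o\,|\,s)f(s)\,\mathrm ds$.

**Assumption 2.2 (Undercompleteness).** For all $h\in[H]$ and $\theta\in\Theta$, an integral operator $\mathbb U_h^\theta:L^1(\mathcal O)\to L^1(\mathcal S)$ of norm at most $\gamma$ satisfies $\mathbb U_h^\theta\mathbb O_h^\theta f=f$ on $\mathrm{linspan}(\psi)$.

Taking $f=\psi_1$ shows that $\gamma\ge1$. Guo et al. (2022) also adopt the following two conventions, the first in their §A.2.2 and the second in their §3.1 and §C.3.

**Assumption 2.3 (Standing conventions).**

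(a) The span of $\psi$ contains the posteriors of a state given the next observation. That is, for all $h\in[H]$, all $a$, and almost all $o$, it contains
$$
s\mapsto\mu_h^{\bar\pi}(s)\,\mathbb P_{\theta^*}(o_{h+1}=o\,|\,s_h=s,a_h=a).
$$

(b) The laws of $s_1$ and $o_1$ do not depend on $\theta$.

They arrange (a) by enlarging $\psi$, so Assumption 2.2 refers to the enlarged family. Example D.2 shows that the theorem is false otherwise.

Integrating (a) over $o$ at $h=1$ gives $\mu_1\in\mathrm{linspan}(\psi)$. Now let $w$ be any variable generated before $s_h$, in the model $\theta$ and under any policy. As a function of $s_h$, the density of $(w,s_h)$ is a mixture of transition densities, or a multiple of $\mu_1$. It therefore lies in $\mathrm{linspan}(\psi)$, and Assumption 2.2 gives
$$
\mathbb U_h^\theta\,[\text{density of }(w,o_h)]=\text{density of }(w,s_h).\tag{2.1}
$$

## 3. Algorithm

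### 3.1. General Framework

Run $\bar\pi$ in the true model, but force $(a_{h-1},a_h)=(a,a')$. Let $P^\dagger_{h,a,a'}$ be the resulting law of $(o_{h-1},o_h,o_{h+1})$, and let $P^\ddagger_{h,a}$ be that of $(o_{h-1},o_h)$. To give these a meaning at $h=1$, we use a dummy step, as in Jin et al. (2020). We draw $o_0\sim\varphi_1$ independently, regard every condition on $a_0$ as met, and set $\rho_0=\bar\pi_0=1$.

Define $\mathbb F^\theta_{h,a}:L^1(\mathcal O)\to L^1(\mathcal O^2)$ by
$$
(\mathbb F^\theta_{h,a}f)(o,o')=\iint(\mathbb U_h^\theta f)(s)\,\mathcal E_h^\theta(o\,|\,s)\,\mathcal T_h^\theta(s'\,|\,s,a)\,\mathcal E_{h+1}^\theta(o'\,|\,s')\,\mathrm ds\,\mathrm ds'.\tag{3.1}
$$
The residual of a model is
$$
L(\theta)=\max_{(h,a,a')\in[H]\times\mathcal A^2}\big\|\mathbb F^\theta_{h,a'}P^\ddagger_{h,a}-P^\dagger_{h,a,a'}\big\|_1.
$$
Let $\widetilde\varphi_1,\dots,\widetilde\varphi_d$ list the product densities $\varphi_i\otimes\varphi_j\otimes\varphi_k$ on $\mathcal O^3$.

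**Lemma 3.1.** *Each $\mathbb F^\theta_{h,a}$ has norm at most $\gamma$. Moreover, $P^\dagger_{h,a,a'}=\mathbb F^{\theta^*}_{h,a'}P^\ddagger_{h,a}$, and this density lies in $\mathrm{linspan}(\widetilde\varphi)$.*

*Proof.* Given in §A. □

Let $\widehat L(\theta)$ be the residual computed from the estimates $\widehat P^\dagger,\widehat P^\ddagger$ of §3.2. The algorithm of Guo et al. (2022) sets
$$
\widehat\Theta=\{\theta\in\Theta:\widehat L(\theta)<\beta N^{-1/2}\},\qquad
\widehat\pi\in\operatorname*{argmax}_{\pi\in\Pi}\ \inf_{\theta\in\widehat\Theta}\mathcal J(\theta,\pi).\tag{3.2}
$$
If $\widehat\Theta$ is empty, any policy may be returned.

### 3.2. Distribution Estimators

Let $\mathcal K$ be a kernel on $\mathcal O^3$ with reproducing kernel Hilbert space $\mathcal H$. Write $\mathbb Kp=\int\mathcal K(x,\cdot)p(x)\,\mathrm dx$ and $\Upsilon_{ij}=\langle\mathbb K\widetilde\varphi_i,\mathbb K\widetilde\varphi_j\rangle_{\mathcal H}$. For fixed $(h,a,a')$, episode $n$ supplies
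$$
W_n=\frac{\mathbf 1\{(a^n_{h-1},a^n_h)=(a,a')\}}{\rho^n_{h-1}\rho^n_h},\qquad
Z_n=W_n\,\mathcal K\big((o^n_{h-1},o^n_h,o^n_{h+1}),\cdot\big).
$$
The estimator is
$$
\widehat P^\dagger_{h,a,a'}=\operatorname*{argmin}_{p\in\mathrm{linspan}(\widetilde\varphi)}\Big\|\mathbb Kp-\frac1N\sum_{n\in[N]}Z_n\Big\|_{\mathcal H}.\tag{3.3}
$$
Integrating out its last coordinate, for any one choice of $a'$, gives $\widehat P^\ddagger_{h,a}$.

## 4. Theory

We first introduce the norm on which the proof rests, and then state the theorem.

### 4.1. Adapted Norm

Let $p_h^\theta$ be the density of $\tau_h$ under $(\theta,\pi^*)$. Attaching the policy to (3.1) gives the observable operator $\mathbb G_h^\theta:L^1(\Gamma_h)\to L^1(\Gamma_{h+1})$,
$$
(\mathbb G_h^\theta f)(\tau_h,a,o_{h+1})=\pi_h^*(a\,|\,\tau_h)\,(\mathbb F^\theta_{h,a}f)(\tau_h,o_{h+1}).\tag{4.1}
$$
Set $\mathbb U^\theta_{H+1}=0$. For $h\in[H+1]$ and $f\in L^1(\Gamma_h)$, define
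$$
\|f\|_{\theta,h}=\max\big\{\|f\|_1,\ \|\mathbb U_h^\theta f\|_1\big\},\qquad\text{so that}\qquad\|f\|_1\le\|f\|_{\theta,h}\le\gamma\|f\|_1.\tag{4.2}
$$

**Lemma 4.1 (Nonexpansiveness).** *For all $\theta\in\Theta$ and $h\in[H]$, we have $p_{h+1}^\theta=\mathbb G_h^\theta p_h^\theta$, and*
$$
\|\mathbb G_h^\theta f\|_{\theta,h+1}\le\|f\|_{\theta,h}\qquad\text{for every }f\in L^1(\Gamma_h).
$$

*Proof.* Given in §B. □

The inequality holds for all signed $f$, including those outside the range of $\mathbb O_h^\theta$. We can therefore apply it to the difference between two models with different emissions.

### 4.2. Main Theorem

**Assumption 4.2 (Coverage).** There are $\underline C,\overline C>0$ such that, for all $h\in[H]$ and all histories, actions and states,
$$
\text{(i)}\ \ \bar\pi_{h-1}(a\,|\,\tau_{h-1})\,\bar\pi_h(a'\,|\,\tau_{h-1},a,o_h)\ge\underline C,\qquad
\text{(ii)}\ \ \mu_h^{\pi^*}(s)\le\overline C\,\mu_h^{\bar\pi}(s).
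$$

Integrating (ii) gives $\overline C\ge1$. Guo et al. (2022) print (i) as a count, requiring each action pair to occur in at least $N\underline C$ episodes, but their §C.1 uses it as a lower bound on action probabilities. We state it as a bound on the probability of the pair. Example D.3 shows that the theorem, with its stated radius, is false if $\underline C$ bounds only the frequencies of pairs and the probabilities of single actions. If every single action has probability at least $c$, then (i) holds with $\underline C=c^2$.

**Assumption 4.3 (Kernel).** The kernel $\mathcal K$ is continuous and positive definite, $|\mathcal K|\le1$, and $\sigma_{\min}(\Upsilon)>\alpha>0$.

In particular, $\alpha<\Upsilon_{11}\le1$.

**Theorem 4.4.** *Suppose that Assumptions 2.1–2.3, 4.2 and 4.3 hold. Let $\delta\in(0,1)$ and $\beta\ge(\gamma+1)\beta_0$, where*
$$
\beta_0=\alpha^{-1}\sqrt{10d\log(2H|\mathcal A|^2/\delta)/\underline C}.
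$$
*With probability at least $1-\delta$,*
$$
\mathrm{Regret}(\widehat\pi)\le H^2|\mathcal A|^2\,\overline C\gamma^2\beta\,N^{-1/2}.
$$

This is Theorem 4.6 of Guo et al. (2022), with leading constant $1$ in place of $2$.

## 5. Proof of Theorem 4.4

If $\beta_0N^{-1/2}>1$, the claimed bound exceeds $H$ and holds trivially. We assume otherwise. The first lemma controls the estimators.

**Lemma 5.1 (Estimation error).** *If $\beta_0N^{-1/2}\le1$, then with probability at least $1-\delta$, for all $(h,a,a')$,*
$$
\|\widehat P^\dagger_{h,a,a'}-P^\dagger_{h,a,a'}\|_1<\beta_0N^{-1/2},\qquad
\|\widehat P^\ddagger_{h,a}-P^\ddagger_{h,a}\|_1<\beta_0N^{-1/2}.
$$

*Proof.* Given in §C.1. □

The second passes from histories under $\pi^*$ to pairs of observations under $\bar\pi$.

**Lemma 5.2 (Change of measure).** *For every $h\in[H]$ and every bounded linear operator $\mathbb D:L^1(\mathcal O)\to L^1(\mathcal O^2)$,*
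$$
\|\mathbb Dp_h^{\theta^*}\|_1\le\overline C\gamma\sum_{a\in\mathcal A}\|\mathbb DP^\ddagger_{h,a}\|_1.
$$

*Proof.* Given in §C.2. □

Fix $\theta\in\Theta$ and put $\Delta_h=p_h^\theta-p_h^{\theta^*}$. By Lemma 4.1,
$$
\Delta_{h+1}=\mathbb G_h^\theta\Delta_h+(\mathbb G_h^\theta-\mathbb G_h^{\theta^*})p_h^{\theta^*}.
$$
Using $0\le\pi_h^*\le1$, and then Lemmas 5.2 and 3.1, the $L^1$ norm of the last term is at most
$$
\sum_{a'}\big\|(\mathbb F^\theta_{h,a'}-\mathbb F^{\theta^*}_{h,a'})p_h^{\theta^*}\big\|_1
\le\overline C\gamma\sum_{a,a'}\big\|\mathbb F^\theta_{h,a'}P^\ddagger_{h,a}-P^\dagger_{h,a,a'}\big\|_1
\le|\mathcal A|^2\overline C\gamma L(\theta).
$$
Nonexpansiveness and (4.2) now give the recursion
$$
\|\Delta_{h+1}\|_{\theta,h+1}\le\|\Delta_h\|_{\theta,h}+|\mathcal A|^2\overline C\gamma^2L(\theta).\tag{5.1}
$$
Assumption 2.3(b) gives $\Delta_1=0$. The total reward lies in $[0,H]$ and $\Delta_{H+1}$ integrates to zero, so summing (5.1) yields
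$$
|\mathcal J(\theta,\pi^*)-\mathcal J(\theta^*,\pi^*)|\le\tfrac H2\|\Delta_{H+1}\|_1\le\tfrac12H^2|\mathcal A|^2\overline C\gamma^2L(\theta).\tag{5.2}
$$

On the event of Lemma 5.1, the norm bound in Lemma 3.1 gives
$$
|\widehat L(\theta)-L(\theta)|<(\gamma+1)\beta_0N^{-1/2}\le\beta N^{-1/2}\qquad\text{for all }\theta\in\Theta.\tag{5.3}
$$
Since $L(\theta^*)=0$, we have $\theta^*\in\widehat\Theta$. Also, $L(\theta)<2\beta N^{-1/2}$ throughout $\widehat\Theta$. By (3.2) and (5.2),
$$
\mathcal J(\theta^*,\widehat\pi)\ge\inf_{\theta\in\widehat\Theta}\mathcal J(\theta,\widehat\pi)\ge\inf_{\theta\in\widehat\Theta}\mathcal J(\theta,\pi^*)\ge\mathcal J(\theta^*,\pi^*)-H^2|\mathcal A|^2\overline C\gamma^2\beta N^{-1/2}.
$$
This proves the theorem. □

If the first step is known, as in Cai et al. (2022), the dummy step and the test at $h=1$ can be omitted. In that case $\Delta_2=0$, and (5.1) starts at $h=2$.

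## A. Proof of Lemma 3.1

The operator (3.1) is $\mathbb U_h^\theta$ followed by a Markov kernel, so its norm is at most $\gamma$. By (2.1), $\mathbb U_h^{\theta^*}P^\ddagger_{h,a}$ is the density of $(o_{h-1},s_h)$. With $a_h$ forced to be $a'$, that Markov kernel generates $(o_h,o_{h+1})$ from $s_h$, which gives $P^\dagger_{h,a,a'}$.

Because both actions are forced, the three observations are independent given their states. Thus $P^\dagger_{h,a,a'}$ is a mixture of products of three densities in $\mathrm{linspan}(\varphi)$. □

## B. Proof of Lemma 4.1

Write $u=(o_1,a_1,\dots,o_{h-1},a_{h-1})$, and let $\mathbb T$ be one step of the model $\theta$ under $\pi^*$:
$$
(\mathbb Tx)(u,o,a,s')=\int x(u,s)\,\mathcal E_h^\theta(o\,|\,s)\,\pi_h^*(a\,|\,u,o)\,\mathcal T_h^\theta(s'\,|\,s,a)\,\mathrm ds.
$$
By (3.1) and (4.1), $\mathbb G_h^\theta=\mathbb O_{h+1}^\theta\mathbb T\,\mathbb U_h^\theta$. Together with (2.1), this gives $\mathbb G_h^\theta p_h^\theta=p_{h+1}^\theta$.

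For arbitrary $f$, put $y=\mathbb T\,\mathbb U_h^\theta f$, so that $\mathbb G_h^\theta f=\mathbb O_{h+1}^\theta y$. As a function of $s'$, $y$ lies in $\mathrm{linspan}(\psi)$. Hence $\mathbb U_{h+1}^\theta\mathbb G_h^\theta f$ equals $y$ if $h<H$, and equals $0$ if $h=H$. Since $\mathbb O_{h+1}^\theta$ and $\mathbb T$ are Markov kernels,
$$
\|\mathbb G_h^\theta f\|_{\theta,h+1}\le\|y\|_1\le\|\mathbb U_h^\theta f\|_1\le\|f\|_{\theta,h}.\qquad\square
$$

## C. Proofs for Lemmas in §5

### C.1. Estimation Error

*Proof of Lemma 5.1.* Fix $(h,a,a')$ and omit these indices. The weight $W_n$ is the likelihood ratio of the forced process to the behavior process, up to $o_{h+1}$. Therefore $\mathbb EZ_n=\mathbb KP^\dagger$ and $\mathbb EW_n=1$. Since $\|Z_n\|_{\mathcal H}\le W_n\le1/\underline C$, we also have $\mathbb E\|Z_n\|_{\mathcal H}^2\le1/\underline C$.

Let $Y_n$ be the orthogonal projection of $Z_n$ onto $\mathrm{linspan}(\mathbb K\widetilde\varphi)$. It obeys the same two bounds, and its mean is $\mathbb KP^\dagger$ by Lemma 3.1. By (3.3), $\mathbb K\widehat P^\dagger$ is the average of the $Y_n$.

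Put $t=\log(2H|\mathcal A|^2/\delta)/(N\underline C)$. The hypothesis $\alpha^{-1}\sqrt{10dt}\le1$ implies $t\le1/10$. By Lemma D.1, with probability at least $1-\delta/(H|\mathcal A|^2)$,
$$
\|\mathbb K(\widehat P^\dagger-P^\dagger)\|_{\mathcal H}\le2t+\sqrt{2t}<\sqrt{10t}.
$$
Write $\widehat P^\dagger-P^\dagger=v^\top\widetilde\varphi$. Each $\widetilde\varphi_i$ is a probability density and $\alpha\le1$, so
$$
\|\widehat P^\dagger-P^\dagger\|_1\le\sqrt d\,\|v\|_2\le\sqrt{d\,v^\top\Upsilon v/\alpha}<\sqrt{10dt/\alpha}\le\beta_0N^{-1/2}.
$$
A union bound covers all $(h,a,a')$. The bound for $\widehat P^\ddagger$ follows because integrating out a coordinate does not increase the $L^1$ norm. □

### C.2. Change of Measure

*Proof of Lemma 5.2.* For $h=1$, we have $P^\ddagger_{1,a}=\varphi_1\otimes p_1^{\theta^*}$, and the claim follows from $\overline C\gamma\ge1$.

For $h\ge2$, let $q_{s,a}$ be the true density of $o_h$ given $(s_{h-1},a_{h-1})=(s,a)$, and put $Q_a(s,o)=\mu_{h-1}^{\bar\pi}(s)\,q_{s,a}(o)$. Given this state and action, $o_h$ is independent of $\tau_{h-1}$. The triangle inequality and Assumption 4.2(ii) therefore give
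$$
\|\mathbb Dp_h^{\theta^*}\|_1\le\mathbb E_{\theta^*,\pi^*}\|\mathbb Dq_{s_{h-1},a_{h-1}}\|_1\le\overline C\sum_a\int\mu_{h-1}^{\bar\pi}(s)\,\|\mathbb Dq_{s,a}\|_1\,\mathrm ds=\overline C\sum_a\|\mathbb DQ_a\|_1.
$$
Let $\mathbb O_{h-1}^{\theta^*}$ and $\mathbb U_{h-1}^{\theta^*}$ act on the first coordinate. Then $P^\ddagger_{h,a}=\mathbb O_{h-1}^{\theta^*}Q_a$, so Assumptions 2.2 and 2.3(a) give $Q_a=\mathbb U_{h-1}^{\theta^*}P^\ddagger_{h,a}$. Since $\mathbb D$ acts on the other coordinate,
$$
\|\mathbb DQ_a\|_1=\|\mathbb U_{h-1}^{\theta^*}\mathbb DP^\ddagger_{h,a}\|_1\le\gamma\|\mathbb DP^\ddagger_{h,a}\|_1.\qquad\square
$$

## D. Auxiliary Results

### D.1. Concentration Inequality

We use the following form of Bernstein's inequality, a consequence of Pinelis (1994).

**Lemma D.1 (Smale & Zhou, 2007, Lemma 2).** *Let $Y_1,\dots,Y_N$ be independent and identically distributed in a separable Hilbert space, with $\|Y_1\|\le M$ almost surely and $\mathbb E\|Y_1\|^2\le\sigma^2$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*
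$$
\Big\|\frac1N\sum_{n\in[N]}Y_n-\mathbb EY_1\Big\|\le\frac{2M\log(2/\delta)}N+\sqrt{\frac{2\sigma^2\log(2/\delta)}N}.
$$

### D.2. Reading of the Hypotheses

Both examples have $\mathcal O=\mathcal A=\{0,1\}$, one-hot features $\phi$ and $\varphi$, and $\mathcal K(x,x')=\mathbf 1\{x=x'\}$. Thus $d=8$ and $\Upsilon=I$, and we take $\alpha=1/2$. The class $\Pi$ contains all policies.

**Example D.2 (The enlargement of $\psi$ is needed).** Let $H=4$ and $s_h=(z_h,b_h)\in\{0,1\}^2$, where each $b_h$ is a fresh Bernoulli$(1/4)$ bit. The two entries of $\psi$ are the laws of $(0,b_h)$ and $(1,b_h)$. Let $o_h=z_h\oplus b_h$ for $h=2,3$, and $o_h=z_h$ otherwise. Take $z_1$ uniform, $z_2=z_1$, $z_3=b_2$ and $z_5=0$. The class $\Theta=\{\theta_+,\theta_-\}$ is specified by
$$
\mathbb P_{\theta_\pm}(z_4=1\,|\,s_3,a_3)=\tfrac12\pm(-1)^{a_3}g,\qquad g=\tfrac12\big(z_3-\mathbb E[z_3\,|\,o_3]\big).
$$
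The only reward is $r_4=o_4$, and $\bar\pi$ is uniform. Every assumption except 2.3(a) holds, with $\gamma=\overline C=2$ and $\underline C=1/4$. Also $\mu_1\in\mathrm{linspan}(\psi)$, so Lemma 3.1, Lemma 5.1 and (5.3) remain valid.

Since $o_2$ is independent of $s_3$, we have $\mathbb E[g\,|\,o_2,o_3]=0$. The two models therefore have the same laws $P^\dagger_{h,a,a'}$, and both have zero residual. For large $N$, both lie in $\widehat\Theta$ with probability at least $1-\delta$.

Every policy satisfies $\mathcal J(\theta_+,\pi)+\mathcal J(\theta_-,\pi)=1$, and the uniform policy has value $1/2$ in both models. Hence $\widehat\pi$ also has value $1/2$ in both. But $z_3=o_1\oplus o_2$, so the agent knows $g$ at step $3$, and the optimal value is $1/2+\mathbb E|g|$. The regret is $\mathbb E|g|=3/20$, however large $N$ is.

**Example D.3 (Counts and single-action probabilities do not suffice).** Let $H=2$, $r_h(o,a)=a$ and $\Theta=\{\theta^*\}$. The states are independent fair bits regardless of the actions, $o_h=s_h$, and $\psi$ is one-hot. Thus $\gamma=\overline C=1$. The behavior policy plays $1$ with probability $1/2$ at observation $0$, and with probability $c\in(0,1/32]$ at observation $1$.

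Every action has conditional probability at least $c$. Every action pair has marginal probability at least $1/16$, so all counts exceed $Nc$ with probability tending to one. Suppose that we set $\underline C=c$ and $\beta=2\beta_0=O(c^{-1/2})$, with $\delta$ fixed.

At $(h,a,a')=(2,1,1)$, the function $\mathbb F^{\theta^*}_{2,1}\widehat P^\ddagger$ does not depend on its last coordinate. Hence
$$
\widehat L(\theta^*)\ge\big|\widehat P^\dagger(1,1,1)-\widehat P^\dagger(1,1,0)\big|.
$$
This difference averages $N$ independent variables, each equal to $\pm c^{-2}$ with probability $c^2/8$ per sign, and zero otherwise. Their variance is $1/(4c^2)$. By the central limit theorem, with $\xi$ standard normal,
$$
\limsup_{N\to\infty}\mathbb P(\widehat\Theta\ne\varnothing)\le\mathbb P(|\xi|\le2c\beta)=O(\sqrt c).
$$
For small $c$ and large $N$, the region is thus empty with probability close to one. The rule (3.2) then places no constraint on the policy, whose regret can be $2$.
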